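# Optimal Aggregation of Subsample Estimators of the Extreme Value Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme value index $\gamma$ of a massive dataset can be estimated by drawing $K$ subsamples with replacement, computing a Hill-type estimator on each, and averaging. The average inherits the bias of its terms, however large $K$ is. We ask whether any other function of the same local estimators can do better. Let $A$ be the size of the bias, and let $m$ and $M$ be the expected numbers of exceedances in one subsample and in the whole dataset. For $K$ below $M$, the minimax error is a staircase. If $m^{J-2}\ll KA^2\ll m^{J-1}$, it is asymptotically $\gamma e_JA$, where $e_J$ solves an explicit polynomial extremal problem and decays geometrically. Averaging is exactly minimax on the first step. On later steps the optimum is attained through the sample cumulants of the local estimators. The staircase ends abruptly at $K=M$: with $(1+\varepsilon)M$ subsamples, the local estimators determine every exceedance in the dataset, although the sampled indices are unknown. Keeping only $o(m)$ digits of each local estimator removes this transition.

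**KEY WORDS:** Bias reduction; Extreme value index; Massive dataset; Minimax estimation; Subsampling.

## 1. INTRODUCTION

Inference on rare events from heavy-tailed data rests on the extreme value index $\gamma>0$. Its classical estimator is the mean logarithmic excess over a high threshold (Hill, 1975). Because the tail is only approximately Pareto, this estimator is biased. The balance between bias and variance fixes the best attainable rate (Hall, 1982; Hall and Welsh, 1984; Drees, 2001).

For datasets that do not fit in memory, Li, Chen, Li and Wang (2020) draw $K$ subsamples with replacement and estimate $\gamma$ on each, using a common threshold. They call the mean of these local estimators the averaged maximum likelihood (AML) estimator. They observe that its bias is unaffected by $K$, and they restrict the growth of $K$ accordingly. Chen, Li and Zhou (2022a) study averaging over disjoint blocks, and Daouia, Padoan and Stupfler (2021) optimize over linear combinations. Chen, Li and Zhou (2022b) correct the bias by transmitting further statistics from each block.

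This leaves a basic question. Is the bias barrier a defect of averaging, or is the necessary information absent from the local estimators? To our knowledge, no earlier work treats arbitrary combination rules for these estimators. We do so and obtain exact constants. The spread, skewness and higher cumulants of the local estimators carry information about their common bias. These cumulants become usable one at a time as $K$ grows, and nothing else helps until $K$ reaches the number of exceedances in the whole dataset. Just beyond that point, all the information in the tail becomes available at once.

Several of our tools have precedents. Recovering a distribution from independent random sums is called decompounding (Buchmann and Grübel, 2003). Duval (2014) showed that long compound Poisson sums retain little beyond the low moments of the jumps. Our sums are dependent, since they reuse one finite dataset, and this dependence causes the final transition. The constants come from the duality of optimal recovery (Donoho, 1994). The reconstruction combines the integer-relation step for hidden subset sums (Nguyen and Stern, 1999) with the sparsest-vector principle of Spielman, Wang and Wright (2012). We prove the version of that principle needed for nearly square matrices.

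Section 2 gives the estimators and the main theorems, Section 3 evaluates them in examples, and Section 4 lists remaining problems. Lemmas and proofs are in Appendices A and B.

## 2. THE METHODOLOGY

### 2.1. Cumulant-Corrected Estimation

Let $X_1,\dots,X_N$ be independent with distribution function $F$. For a threshold $u$, write $\alpha_u=1-F(u)$. Draw $K$ independent subsamples $\mathcal S_1,\dots,\mathcal S_K$ of size $n$, uniformly and with replacement. Subsample $k$ returns
$$
\nu_k=\sum_{i\in\mathcal S_k}I(X_i>u),\qquad 
\hat\gamma_k=\nu_k^{-1}\sum_{i\in\mathcal S_k:\,X_i>u}\log(X_i/u).
$$
Indices are counted with multiplicity, and $\hat\gamma_k=0$ if $\nu_k=0$.

We call $\mathcal R=\{(\nu_k,\hat\gamma_k)\}_{k\le K}$ the *report*. An *aggregation rule* is any measurable function of it. Two examples are
$$
\hat\gamma_{\rm AML}=K^{-1}\sum_k\hat\gamma_k,\qquad \bar\gamma=\sum_k\nu_k\hat\gamma_k\Big/\sum_k\nu_k .
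$$
We write $\mathcal R_d$ for the report in which each $\hat\gamma_k$ is truncated after $d$ decimals.

Put $R_k=\nu_k(\hat\gamma_k-\bar\gamma)$ and $\hat\alpha=(nK)^{-1}\sum_k\nu_k$. Define $\hat v_1,\hat v_2,\dots$ by the power series identity
$$
1+\hat\alpha\sum_{j\ge1}\hat v_j\frac{z^j}{j!}=\Big(K^{-1}\sum_ke^{zR_k}\Big)^{1/n}. \tag{2.1}
$$
Then $\hat v_j$ estimates the $j$-th central moment of a single logarithmic excess. For example, $\hat v_2=\sum_kR_k^2/\sum_k\nu_k$.

The weights given to these moments come from an extremal problem. Let $\mathcal P_J$ be the space of polynomials of degree less than $J$. For $\rho>0$, define
$$
\|q\|_\rho=\Big|\int_0^\infty q(t)e^{-t}dt\Big|+\int_0^\infty|q(t)|e^{-(1+\rho)t}dt,
$$
$$
e_J(\rho)=\min\Big\{\|q\|_\rho:\ q\in\mathcal P_J,\ \int_0^\infty tq(t)e^{-t}dt=1\Big\}. \tag{2.2}
$$
Let $\delta$ be the exponent in Condition (C1) below, and let $q$ be a measurably chosen minimizer in (2.2) for $\rho=\delta\bar\gamma$. With $\mathcal E$ a standard exponential variable, the *cumulant-corrected estimator* of order $J$ is
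$$
\hat\gamma^{(J)}=\bar\gamma\Big[1+\sum_{j=2}^J\frac{q^{(j-1)}(1)}{j!}\Big\{\frac{\hat v_j}{\bar\gamma^{\,j}}-E(\mathcal E-1)^j\Big\}\Big].
$$
By Theorem 3 below, we can take $q=1$ for $J=1$ and $q=t-1$ for $J=2$. This gives
$$
\hat\gamma^{(1)}=\bar\gamma,\qquad 
\hat\gamma^{(2)}=\frac{\bar\gamma}{2}+\frac{\sum_k\nu_k^2(\hat\gamma_k-\bar\gamma)^2}{2\bar\gamma\sum_k\nu_k},
$$
neither of which involves $\delta$. The second rebuilds the moment ratio estimator of Danielsson, Jansen and de Vries (1996) from the disagreement among the subsamples.

### 2.2. Theoretical Properties

Fix $D,\delta,\gamma_0>0$ and put $\rho=\delta\gamma_0$. Fix also sequences $u\to\infty$ and $\alpha_u\to0$, indexed by $N\to\infty$. Write
$$
m=n\alpha_u,\qquad M=N\alpha_u,\qquad A=Du^{-\delta},\qquad K_J=A^{-2}m^{J-2}.
$$
We use three conditions.

- **(C1) (Tail Probability)** $F=F_N$ is continuous and $1-F(u)=\alpha_u$. There are $\beta=\beta_N>0$ and $\gamma=\gamma_N\to\gamma_0$ such that, for large $N$,
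$$\Big|\frac{1-F(x)}{\beta x^{-1/\gamma}}-1\Big|\le Dx^{-\delta}\quad\text{for all }x\ge u.$$
- **(C2) (Subsampling Design)** $n=o(N)$. For some fixed $c_0>0$, $m\ge N^{c_0}$ and $K\le N^{1/c_0}$.
- **(C3) (Threshold Level)** $MA^2\to\infty$.

Condition (C1) is the usual Hall-type neighborhood of the Pareto tail. Letting $F$ vary with $N$ makes our upper bounds uniform over this neighborhood. Condition (C2) covers designs in which the sizes grow as powers of $N$. Condition (C3) says that $u$ is lower than the threshold one would choose for the whole dataset, as is natural when it is tuned to a subsample.

Li et al. (2020) require $K=o(K_1)$, so that the bias is negligible. Our results concern larger $K$.

**Theorem 1.** *Fix $J\ge1$. Under (C1)–(C3), if $K/K_J\to\infty$, then*
$$|\hat\gamma^{(J)}-\gamma|\le\gamma_0\{e_J(\rho)+o_p(1)\}A.$$
*For $J=1$ the same bound holds for $\hat\gamma_{\rm AML}$.*

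**Theorem 2.** *Fix $J\ge1$ and $0<\varepsilon<e_J(\rho)$. Assume (C2), (C3) and $K/K_{J+1}\to0$. There are two sequences $F^\pm$ satisfying (C1), with indices $\gamma^\pm=\gamma_0(1\pm\varepsilon A)$, for which the following hold.*

1. *If $\limsup K/M<1$, the total variation distance between the two laws of $\mathcal R$ tends to zero.*
2. *If $d=o(m)$, the same holds for $\mathcal R_d$, with no restriction on $K/M$.*

*In either case, every rule $\tilde\gamma$ based on the corresponding report satisfies*
$$\liminf_N\max_\pm P_{F^\pm}\big(|\tilde\gamma-\gamma^\pm|\ge\gamma_0\varepsilon A\big)\ge\tfrac12 .$$

In the setting of Theorem 2, the two theorems match whenever $K_J\ll K\ll K_{J+1}$. The minimax error is then $\gamma_0e_J(\rho)A$. More precisely, this is asymptotically the smallest half-length of a uniformly valid fixed-length confidence interval at any level above $1/2$. In particular, the AML estimator cannot be improved for $K_1\ll K\ll K_2$, even in its constant. Each further step costs a factor $m$ in the number of subsamples. The next result gives the heights of the steps.

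**Theorem 3.** *For every $\rho>0$,*
$$e_1(\rho)=\frac{2+\rho}{1+\rho},\qquad e_2(\rho)=\frac{\rho+2e^{-1-\rho}}{(1+\rho)^2},$$
*with minimizers $1$ and $t-1$. There are $c_\rho,C_\rho>0$ such that, for all $J\ge1$,*
$$c_\rho\le(1+2\rho)^Je_J(\rho)\le C_\rho\sqrt J .$$

Under (C2), we always have $K/K_{J+1}\to0$ for some fixed $J$. Hence the worst-case error of every rule is at least of order $A$ when $K\le0.99M$. The situation at $K=1.01M$ is entirely different.

**Theorem 4.** *Assume (C1), (C2) and $\liminf K/M>1$.*

1. *There is a function of $\mathcal R$, depending only on $(N,n,K,u)$, which equals the set $\{X_i:X_i>u\}$ with probability tending to one.*
2. *If the logarithmic excess has a density bounded uniformly in $N$, then $\mathcal R_d$ with $d\ge2KN\log_{10}N$ determines, with probability tending to one, how often each exceedance occurs in each subsample, up to relabeling the exceedances.*
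3. *Under (C3), some aggregation rule has error $o_p(A)$.*

Beyond $K=M$, any statistic of the whole-data exceedances can therefore be computed from the report. For fixed $F$, Condition (C3) is equivalent to $N^{2\rho/(1+2\rho)}=o(M)$. The computable statistics then include the Hill estimator with the optimal whole-data rate $N^{-\rho/(1+2\rho)}$.

Theorem 4 concerns information and is not a practical algorithm. It shows that the constant 1 in Theorem 2(1) is sharp. At ordinary numerical precision, Theorem 2(2) applies and the staircase continues past $M$.

## 3. NUMERICAL ILLUSTRATIONS

The numbers in this section are computed from the theorems, without simulation.

**Example 1 (Heights of the steps).** The table gives the first two worst-case constants for values of $\rho$ that arise in familiar models.

| $\rho$ | Typical model | $e_1$ | $e_2$ | $e_1/e_2$ |
|---|---|---|---|---|
| 0.5 | $t(4)$ | 1.667 | 0.421 | 4.0 |
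| 1 | $t(2)$, Fréchet | 1.500 | 0.318 | 4.7 |
| 2 | $t(1)$ | 1.333 | 0.233 | 5.7 |

Once $K\gg A^{-2}$, the sample variance of the local estimators cuts the worst-case error by a factor of roughly four to six in these cases.

**Example 2 (Positions of the steps).** Take $\rho=1$ and $\alpha_u=n^{-5/9}$, the level that Li et al. (2020) use for Fréchet data, and let $N=n^3$. Then
$$A\asymp n^{-5/9},\qquad K_J\asymp n^{(4J+2)/9},\qquad M=n^{22/9}.$$
Four steps begin at $K\asymp n^{2/3},n^{10/9},n^{14/9}$ and $n^2$. On all of them the error has order $n^{-5/9}$. As $K$ passes $M$, the attainable error drops to order $n^{-1}$.

**Example 3 (An exact second-order term).** Suppose that $F$ is fixed and continuous, with
$$1-F(x)=\beta x^{-1/\gamma}\{1+C_0x^{-\delta}+o(x^{-\delta})\},\qquad C_0\ne0.$$
Assume (C2), (C3) and $Ku^{-2\delta}\to\infty$. Expansion (B.1) below gives
$$\hat\gamma^{(J)}-\gamma=-\gamma C_0\rho(1+\rho)^{-J}u^{-\delta}+o_p(u^{-\delta}),\qquad J=1,2.$$
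Put $\Delta=\hat\gamma^{(2)}-\bar\gamma$ and $\hat\rho=-\bar\gamma\log|\Delta|/\log u$. Then $\hat\rho\to\rho$ in probability, and
$$\hat\gamma^{(2)}+\Delta/\hat\rho=\gamma+o_p(u^{-\delta}).$$
This is a generalized jackknife in the sense of Gomes, Martins and Neves (2000). In this narrower pointwise model, the report alone removes the whole leading bias.

## 4. CONCLUDING REMARKS

The bias barrier of the AML estimator is intrinsic for $K_1\ll K\ll K_2$. Beyond that range it can be lowered, by amounts that Theorems 1–3 identify. It disappears for an unrounded report once $K$ exceeds $M$ by a fixed proportion.

Three problems remain open. First, we have not described the windows $K\asymp K_J$ and $K/M\to1$. Second, there is a wide gap between the $o(m)$ digits of Theorem 2 and the polynomial number of digits in Theorem 4. Third, our lower bound uses an Edgeworth expansion, so subsamples with a bounded number of exceedances need a different argument.

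## APPENDIX A. LEMMAS

Below, $c$ and $C$ are positive constants that do not depend on $N$, and "whp" means with probability tending to one. Conditions (C1) and (C2) are in force, and (C3) is also assumed in Lemmas 1 and 3.

Let $Y$ have the law of $\log(X/u)$ given $X>u$. Let $r(t)$ be the expression inside the absolute value in (C1) at $x=ue^{\gamma t}$. Then
$$|r(t)|\le Ae^{-\delta\gamma t},\qquad P(Y/\gamma>t)=e^{-t}\frac{1+r(t)}{1+r(0)}.$$
For a polynomial $q$ with antiderivative $\tilde q$, it follows that
$$
E\tilde q(Y/\gamma)-E\tilde q(\mathcal E)=\frac1{1+r(0)}\int_0^\infty q(t)e^{-t}\{r(t)-r(0)\}\,dt. \tag{A.1}
$$
In particular, each moment of $Y/\gamma$ is within $O(A)$ of that of $\mathcal E$.

The number of exceedances in the whole dataset is binomial with mean $M\to\infty$. It therefore suffices to argue conditionally on this number being $\ell$, for an arbitrary sequence with $\ell/M\to1$. We do so throughout.

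The logarithmic excesses $\mathbf Y=(Y_1,\dots,Y_\ell)^\top$ are independent copies of $Y$. Let $B_{ki}$ count the occurrences of exceedance $i$ in subsample $k$. The $K\times\ell$ matrix $B$ has independent rows, is independent of $\mathbf Y$, and has a law free of $F$. Its row sums form $\nu=(\nu_k)$, and
$$\mathbf S=(\nu_k\hat\gamma_k)_{k\le K}=B\mathbf Y.$$
By Chernoff's bound and (C2), whp all $\nu_k$ lie in $[m/2,2m]$.

**Lemma 1.** *If $K/K_J\to\infty$, then $\bar\gamma-EY$, $\hat\gamma_{\rm AML}-EY$ and $\hat v_j-E(Y-EY)^j$, $2\le j\le J$, are all $o_p(A)$.*

*Proof.* Let $\mu$ and $v_j$ be the mean and central moments of the empirical distribution of $\mathbf Y$. They differ from their population values by $O_p(M^{-1/2})=o_p(A)$. Condition on $\mathbf Y$, whose first $2J$ empirical moments are bounded whp, and put $a=\ell/N$.

Given $\nu\in[m/2,2m]^K$, both $\bar\gamma$ and $\hat\gamma_{\rm AML}$ have mean $\mu$ and variance $O\{(Km)^{-1}\}=o(A^2)$. This proves the first two claims. Also $\hat\alpha/a=1+O_p\{(Km)^{-1/2}\}$.

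Given $\mathbf Y$, the variables $R_k^0=\nu_k(\hat\gamma_k-\mu)$ are independent. Each is a sum of $n$ independent copies of a variable $V$ with $EV=0$ and $EV^j=av_j$. The cumulants $\kappa_j(V)$ are $O(a)$, so the first $2J$ moments of $R_k^0/\sqrt m$ are bounded. Moreover,
$$\max_k|R_k-R_k^0|/\sqrt m=O_p(K^{-1/2}).$$
Hence the first $J$ empirical moments and cumulants of the $R_k/\sqrt m$ are within $O_p(K^{-1/2})$ of those of the law of $R_1^0/\sqrt m$. Writing $\hat c_j$ for the empirical cumulants of the $R_k$, we get
$$\frac{\hat c_j}{n\hat\alpha}-\frac{\kappa_j(V)}a=O_p(m^{j/2-1}K^{-1/2})=o_p(A),\qquad 2\le j\le J.$$
The moment–cumulant formula expresses $v_j$ as a polynomial in $a$ and the $\kappa_i(V)/a$, $i\le j$. By (2.1), $\hat v_j$ is the same polynomial in $\hat\alpha$ and the $\hat c_i/(n\hat\alpha)$. The last claim follows. ∎

The next lemma constructs the least favorable distributions.

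**Lemma 2.** *For $0<\varepsilon<e_J(\rho)$, there are $F^\pm$ satisfying (C1) with $\gamma^\pm=\gamma_0(1\pm\varepsilon A)$ and the following properties for large $N$. The first $J$ moments of $Y$ equal those of $\gamma_0\mathcal E$. The density $g^\pm$ of $Y$ is uniformly $1+O(A)$ times the exponential density with mean $\gamma^\pm$, and its variation on $\mathbb R$ is $O(1)$.*

*Proof.* Let $\mathcal H$ be the convex set of smooth functions on $[0,\infty)$ with bounded support and $|h(t)|\le e^{-\rho t}$. Put $s=1\pm\varepsilon A$. We seek $h\in\mathcal H$ such that
$$P(Y>\gamma_0t)=e^{-t/s}\,\frac{1+Ah(t)}{1+Ah(0)} \tag{A.2}$$
has the required moments. Define linear functionals on $\mathcal P_J$ by
$$(\Lambda_sh)(q)=\int_0^\infty q(t)\{e^{-t/s}h(t)-e^{-t}h(0)\}dt,\qquad w_N(q)=\frac1A\int_0^\infty q(t)(e^{-t}-e^{-t/s})dt .$$
The moment conditions are exactly $\Lambda_sh=w_N$. We have $w_N\to w$, where $w(q)=\mp\varepsilon\int_0^\infty tq(t)e^{-t}dt$.

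The value $h(0)$ can be adjusted on an arbitrarily short interval, so $\sup_{h\in\mathcal H}(\Lambda_1h)(q)=\|q\|_\rho$. Thus the closure of $\Lambda_1\mathcal H$ is the dual unit ball of $\|\cdot\|_\rho$. By (2.2), $w$ has dual norm $\varepsilon/e_J(\rho)<1$. In finite dimensions a convex set and its closure have the same interior. Hence $w$ is interior to a simplex with vertices $\Lambda_1h_0,\dots,\Lambda_1h_J$, where $h_i\in\mathcal H$. Since $\Lambda_sh_i\to\Lambda_1h_i$, some convex combination $h$ of the $h_i$ solves $\Lambda_sh=w_N$ for large $N$.

The derivatives of this $h$ are bounded uniformly in $N$. Differentiating (A.2) shows that it defines a distribution with the stated density properties.

Finally, put $1-F^\pm(x)=\alpha_uP\{Y>\log(x/u)\}$ for $x\ge u$, and spread the remaining mass uniformly on $[0,u]$. Take $\beta=\alpha_uu^{1/\gamma^\pm}/\{1+Ah(0)\}$. The relative error at $x=ue^{\gamma_0t}$ is then $|Ah(t)|\le Dx^{-\delta}$. ∎

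Subsamples are drawn from the empirical distribution, so we must also match the empirical moments.

**Lemma 3.** *Samples $\mathbf Y^\pm$ of size $\ell$ from $g^\pm$ can be coupled so that each of the following holds whp.*

- *(a) Their first $J$ empirical moments coincide.*
- *(b) For fixed $j$, their $j$-th empirical moments are within $C_jA$ of $j!\gamma_0^j$.*
- *(c) For fixed $t_0>0$ and $\log T=o(M)$, their empirical characteristic functions have modulus at most $1-c(t_0)$ on $t_0\le|t|\le T$.*

*Proof.* Part (b) follows from Chebyshev's inequality and (C3).

For (c), the characteristic function of $g^\pm$ converges uniformly to $(1-i\gamma_0t)^{-1}$. The empirical one is whp Lipschitz with constant $2\gamma_0$. Apply Hoeffding's inequality on a sufficiently fine grid of $O(T)$ points. The failure probability on the grid is $O(Te^{-c\ell})$.

For (a), put $v(y)=(y,\dots,y^J)$ and
$$W^\pm=\ell^{-1/2}\sum_i\{v(Y_i^\pm)-Ev(\gamma_0\mathcal E)\}.$$
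Both vectors are centered, and by Lyapunov's theorem they have the same normal weak limit. We show that the convergence holds in total variation.

For a fixed $\theta\in(0,1)$, we have $g^\pm\ge\theta$ on $[0,1]$. So each $Y_i$ can be generated by a coin toss that selects, with probability $\theta$, a uniform variable $U_i$. Write $W^\pm=W'+W''$, where $W'$ is the sum of $\ell^{-1/2}\{v(U_i)-Ev(U_i)\}$ over the selected indices. Given the tosses, $W'$ and $W''$ are independent.

Prokhorov's theorem states that the central limit theorem for i.i.d. square-integrable vectors holds in total variation if some partial sum has a density (see Bally and Caramellino, 2016). A sum of $J$ copies of $v(U)$ has a density, because the relevant Jacobian is a multiple of a Vandermonde determinant. Hence $W^\pm$ is within $o(1)$ in total variation of $W''+\xi$, where $\xi\sim N\{0,\theta\operatorname{cov}v(U)\}$ is independent of $W''$.

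Dividing characteristic functions shows that $W''$ converges weakly. The density of $W''+\xi$ therefore converges pointwise, and in $L^1$ by Scheffé's lemma. Thus $W^+$ and $W^-$ can be coupled to agree whp. Draw $\mathbf Y^\pm$ from their conditional laws given $W^\pm$. ∎

Write $H^2=\int(\sqrt f-\sqrt g)^2$ for the squared Hellinger distance.

**Lemma 4.** *Fix $w>0$ and let $\sqrt m\le\log(1/\eta)=o(m)$. Let $Q_\nu^\pm$ be the law of the sum of $\nu$ independent draws from the empirical distribution of $\mathbf Y^\pm$ and an independent $N(0,\eta^2)$ variable. Under the coupling of Lemma 3, whp,*
$$H^2(Q_\nu^+,Q_\nu^-)\le C(A^2m^{1-J}+m^{-w})\qquad\text{for all integers }\nu\in[m/2,2m].$$

*Proof.* Subtract the common mean, divide by $\sqrt\nu$, and call the resulting densities $f^\pm$. Fix an integer $s>\max(J,2w+2)$. For cumulants $\kappa=(\kappa_2,\dots,\kappa_s)$, consider the Edgeworth approximation
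$$\psi_\kappa(x)=\phi_{\kappa_2}(x)\Big\{1+\sum_{i=1}^{s-2}\nu^{-i/2}P_i(x;\kappa)\Big\}.$$
Here $\phi_{\kappa_2}$ is the $N(0,\kappa_2)$ density, and $P_i$ is a polynomial in $x$ whose coefficients are smooth functions of $\kappa_2,\dots,\kappa_{i+2}$. Let $\kappa^\pm$ be the empirical cumulants.

We use the standard expansion of characteristic functions (Bhattacharya and Rao, 1976, Section 9). Suppose the variance is bounded below and the absolute moment of order $s+1$ is bounded above. Then, for $|t|\le t_0\sqrt\nu$, the characteristic function of the normalized sum differs from the Fourier transform of $\psi_\kappa$ by at most
$$C\nu^{-(s-1)/2}(1+|t|)^Ce^{-ct^2}.$$
The constants, including $t_0$, depend only on $s$ and the two moment bounds. Lemma 3(b) supplies these bounds.

The normal noise multiplies the characteristic function by $e^{-\eta^2t^2/(2\nu)}$, which is $1+O(\eta^2)$ in this range. By Lemma 3(c), the range $t_0\le|t|/\sqrt\nu\le\eta^{-2}$ contributes at most $2\eta^{-2}\sqrt\nu(1-c)^\nu$ to the inversion integral. Larger $|t|$ contribute at most $C\sqrt\nu\,\eta^{-1}e^{-1/(2\eta^2)}$. These errors are smaller than any power of $m^{-1}$, and so is the tail integral of the transform of $\psi_\kappa$. Consequently,
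$$\sup_x|f^\pm(x)-\psi_{\kappa^\pm}(x)|\le Cm^{-(s-1)/2}.$$

Let $I=[-\log m,\log m]$. On $I$, the expression in braces lies in $[1/2,2]$ for every $\kappa$ between $\kappa^-$ and $\kappa^+$. Also $\int\psi_\kappa=1$, and $\int_{I^c}|\psi_\kappa|$ is smaller than any power of $m^{-1}$. It follows that
$$\big\|\sqrt{f^\pm}-\sqrt{\psi_{\kappa^\pm}1_I}\big\|_2^2\le\int_I|f^\pm-\psi_{\kappa^\pm}|+\int_{I^c}f^\pm\le Cm^{-w}.$$

For $j\ge3$, the cumulant $\kappa_j$ enters only the terms with $i\ge j-2$. So for all $j\ge2$,
$$\big\|\partial\sqrt{\psi_\kappa}/\partial\kappa_j\big\|_{L^2(I)}\le Cm^{-(j-2)/2}.$$
By Lemma 3, $\kappa_j^+-\kappa_j^-$ is zero for $j\le J$ and is $O(A)$ otherwise. Integrating along the segment from $\kappa^-$ to $\kappa^+$ gives
$$\big\|\sqrt{\psi_{\kappa^+}}-\sqrt{\psi_{\kappa^-}}\big\|_{L^2(I)}\le CAm^{-(J-1)/2}.$$
The triangle inequality finishes the proof. ∎

The last two lemmas describe $B$ on the two sides of $K=M$.

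**Lemma 5.** *If $\limsup K/M<1$, then whp $B$ has rank $K$ and $B^+=B^\top(BB^\top)^{-1}$ satisfies $\|B^+\|_F^2\le K$.*

*Proof.* Let $d_k$ be the distance from row $k$ to the span of the other rows. When $B$ has rank $K$, we have $\|B^+\|_F^2=\operatorname{tr}(BB^\top)^{-1}=\sum_kd_k^{-2}$. So it suffices to show that whp all $d_k\ge1$.

Choose $\theta>0$ with $K\le(1-\theta)\ell$. Condition on $\nu\in[m/2,2m]^K$ and on the rows other than $k$. Let $\Pi$ project onto the orthogonal complement of those rows and the all-ones vector. Then $\operatorname{tr}\Pi\ge\theta\ell$. Row $k$ counts independent uniform indices $I_1,\dots,I_{\nu_k}$, so
$$d_k^2\ge\sum_i\Pi_{I_iI_i}+2\sum_i\xi_i,\qquad\xi_i=\sum_{j<i}\Pi_{I_iI_j}.$$
By Hoeffding's inequality, the first sum exceeds $\theta\nu_k/2$ except with probability $e^{-cm}$.

The rows of $\Pi$ sum to zero, so the $\xi_i$ are martingale differences. Given $I_i$, the terms of $\xi_i$ are independent, centered and bounded by one, with variance at most $1/\ell$. Thus $E\xi_i^4\le Cm/M$. Burkholder's inequality gives
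$$E\Big(\sum_i\xi_i\Big)^4\le CE\Big(\sum_i\xi_i^2\Big)^2\le Cm^3/M.$$
Hence $P(d_k<1)\le e^{-cm}+C/(mM)$. The sum of these bounds over $k$ tends to zero. ∎

Put $p=n/N$, and call a vector in $\mathbb R^K$ *sparse* if it has at most $1.5pK$ nonzero entries.

**Lemma 6.** *If $\liminf K/M>1$, then whp every column of $B$ is sparse and contains an entry equal to one, while $Bx$ is not sparse for any $x$ with two or more nonzero entries.*

*Proof.* Choose $\theta>0$ with $K-\ell\ge\theta K$, and note that $pK\ge m$ for large $N$. The support size of a column and its number of ones are binomial with mean $\{1+o(1)\}pK$. The size of the union of two column supports is binomial with mean $\{2+o(1)\}pK$. Chernoff's bound gives the assertions about single columns. It also shows that whp every such union has more than $1.5pK$ elements.

*Step 1.* On this event, suppose that $Bx$ is sparse for some $x$ whose support $\mathcal I$ has size $s\ge2$. Take $s$ minimal, and let $\mathcal T$ be the set of rows on which $Bx$ vanishes. We claim that the kernel of the submatrix $B_{\mathcal T,\mathcal I}$ is one-dimensional.

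For $s=2$, a larger kernel would put both column supports inside the support of $Bx$, which is excluded. For $s\ge3$, a larger kernel contains a nonzero vector with smaller support. By minimality, that vector has exactly one nonzero entry. Subtracting a multiple of it from $x$ leaves a kernel vector with support size $s-1\ge2$, a contradiction.

Consequently, $x$ is determined up to scale by $\mathcal I$ and some $s-1$ rows of $B$. We take a union bound over $\mathcal I$ and the indices of those rows. Given those rows, $x$ is fixed, and the remaining $K-s+1\ge\theta K$ rows are independent.

*Step 2.* Suppose $ps>L$, where $L$ is a large constant. The product of a remaining row with $x$ is a sum of $n$ i.i.d. variables, each with largest atom $1-s/N$. The Kolmogorov–Rogozin inequality (Petrov, 1975, Chapter III) bounds every atom of such a sum by $C(ns/N)^{-1/2}\le C/\sqrt L$, with $C$ universal.

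Sparsity forces at least $\theta K/2$ of these products to vanish. There are at most $4^K$ choices in Step 1, so the total probability is at most $8^K(C/\sqrt L)^{\theta K/2}$. This tends to zero for large enough $L$.

*Step 3.* Suppose $2\le s\le L/p$, so that $s=o(K)$. A product is nonzero if exactly one of the $n$ draws falls in $\mathcal I$. This has probability at least $pse^{-2ps}$. The expected number of nonzero products is therefore at least $\{1-o(1)\}pKse^{-2ps}$.

The function $se^{-2ps}$ is unimodal and $p\to0$. So this expectation exceeds both $1.8pK$ and $cpKs$ throughout the range. Chernoff's inequality bounds the probability of sparsity by $e^{-cms}$. The union bound gives $\sum_{s\ge2}(NK)^se^{-cms}\to0$. ∎

## APPENDIX B. PROOF OF THEOREMS

### B.1. Proof of Theorem 1

The norms $\|\cdot\|_\rho$ on the finite-dimensional space $\mathcal P_J$ vary continuously with $\rho$. By Lemma 1, $\delta\bar\gamma\to\rho$ in probability. Hence the chosen polynomial $q$ has coefficients of order $O_p(1)$, and $\|q\|_{\delta\gamma}=e_J(\rho)+o_p(1)$. In the expectations below, $q$ is held fixed.

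Put $\mu_0=EY=\gamma+O(A)$. Lemma 1 and the Taylor expansion of $\tilde q$ at 1 give
$$\hat\gamma^{(J)}=\mu_0\{1+E\tilde q(Y/\mu_0)-E\tilde q(\mathcal E)\}+o_p(A).$$
The constraint in (2.2) says that $E\{\mathcal Eq(\mathcal E)\}=1$. Therefore
$$E\tilde q(Y/\mu_0)=E\tilde q(Y/\gamma)+(\gamma/\mu_0-1)+O_p(A^2).$$
Combining these two equations with (A.1), we obtain
$$\hat\gamma^{(J)}-\gamma=\gamma\int_0^\infty q(t)e^{-t}\{r(t)-r(0)\}\,dt+o_p(A). \tag{B.1}$$
The integral is at most $A\|q\|_{\delta\gamma}$ in absolute value, which proves the bound. Lemma 1 also gives $\hat\gamma_{\rm AML}=\bar\gamma+o_p(A)$. ∎

### B.2. Proof of Theorem 2

Take $F^\pm$ from Lemma 2. Put $\eta=10^{-d}e^{-\sqrt m}$, with $d=0$ for conclusion (1). Let $\mathbf S'=\mathbf S+\eta\mathbf Z$, where $\mathbf Z$ is an independent standard normal vector. We first show that the noisy reports are indistinguishable, and then that the noise is undetectable.

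*Step 1.* Use the coupling of Lemma 3, with the same $\nu$ in both experiments. Given $\mathbf Y^\pm$ and $\nu$, the coordinates of $\mathbf S'$ are independent with laws $Q_{\nu_k}^\pm$. Total variation is at most $H$, and $H^2$ is subadditive over products. By Lemma 4, the squared conditional total variation distance is whp at most
$$CK(A^2m^{1-J}+m^{-w})=C(K/K_{J+1}+Km^{-w}).$$
This tends to zero for $w>c_0^{-2}$. By convexity, the distance between the two laws of $(\nu,\mathbf S')$ tends to zero.

*Step 2.* For conclusion (1), Lemma 5 shows that whp
$$\mathbf S'=B(\mathbf Y+\eta B^+\mathbf Z).$$
Since $g^\pm$ has bounded variation, shifting $\mathbf Y$ by a fixed vector $z$ changes its law by at most $C\|z\|_1$ in total variation. On the event of Lemma 5,
$$E(\|\eta B^+\mathbf Z\|_1\mid B)\le\eta\sqrt{\ell K}\to0.$$
So under either distribution, the laws of $(\nu,\mathbf S)$ and $(\nu,\mathbf S')$ are at distance $o(1)$. Together with Step 1, this proves (1).

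*Step 3.* For conclusion (2), whp all $Y_i\le N$, all $|Z_k|\le N$ and all $\nu_k\ge1$. On this event, the truncations of $S_k/\nu_k$ and $S_k'/\nu_k$ can differ only if $S_k/\nu_k$ lies within $\eta N$ of a multiple of $10^{-d}$ in $[0,N]$.

Given $B$, the variable $S_k/\nu_k$ is a linear combination of the $Y_i$ with some coefficient at least $1/N$. Its density is therefore at most $CN$. The probability of any discrepancy is at most $CKN^310^d\eta+o(1)$, which tends to zero. Thus $\mathcal R_d$ agrees whp with a fixed function of $(\nu,\mathbf S')$, and (2) follows from Step 1.

Finally, the two events $\{|\tilde\gamma-\gamma^\pm|<\gamma_0\varepsilon A\}$ are disjoint. Their probabilities under the respective distributions therefore sum to at most $1+o(1)$. ∎

### B.3. Proof of Theorem 3

All integrals here are over $(0,\infty)$. Put $a=1+\rho$ and $b=1+2\rho$.

*Step 1.* For $J=1$, the only feasible polynomial is $q=1$. For $J=2$, the feasible polynomials are $q=t-1+s(2-t)$, and $\int qe^{-t}dt=s$. Using $|q|\ge q\operatorname{sgn}(t-1)$, we get
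$$\|q\|_\rho\ge|s|+\frac{\rho+2e^{-a}}{a^2}+s\,\frac{2(a-1)e^{-a}-(2a-1)}{a^2},$$
with equality at $s=0$. The coefficient of $s$ has modulus at most $(2a-1)/a^2\le1$. Hence $s=0$ is optimal.

*Step 2.* Let $L_j$ be the Laguerre polynomials. Put $\lambda_j(t)=L_j(2at)$ and $\omega=1+1/b$. The Laplace transform $\int\lambda_je^{-zt}dt=(z-2a)^j/z^{j+1}$ gives
$$\int\lambda_je^{-t}dt=(-b)^j,\qquad\int t\lambda_je^{-t}dt=(-b)^j(1+\omega j).$$
For $J\ge2$, the polynomial $q=\lambda_{J-1}+b\lambda_{J-2}$ therefore satisfies
$$\int qe^{-t}dt=0,\qquad \int tqe^{-t}dt=\omega(-b)^{J-1}.$$
Orthonormality and the three-term recurrence give $\int L_j^2e^{-x}dx=1$ and $\int x^2L_j^2e^{-x}dx\le6(j+1)^2$. The Cauchy–Schwarz inequality with weight $1+x/(j+1)$ then yields $\int|L_j|e^{-x/2}dx\le C\sqrt{j+1}$. So $\|q\|_\rho\le C\sqrt J$, and normalizing $q$ proves the upper bound.

*Step 3.* Write any feasible polynomial as $q=\sum_{j<J}c_j\lambda_j$, where $c_j=2a\int q\lambda_je^{-2at}dt$. The classical inequality $|L_j(x)|\le e^{x/2}$ gives $|c_j|\le2a\|q\|_\rho$. Hence
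$$1=\omega\sum_{j<J}c_j(-b)^j(j-J)+(1+\omega J)\int qe^{-t}dt\le Cb^J\|q\|_\rho,$$
where $C$ depends only on $\rho$. This is the lower bound. ∎

### B.4. Proof of Theorem 4

*1. Proof of conclusion (1).* Since $F$ is continuous, $Y_1,\dots,Y_\ell$ are almost surely linearly independent over $\mathbb Q$. Therefore
$$\{z\in\mathbb Q^K:z^\top\mathbf S=0\}=\{z\in\mathbb Q^K:z^\top B=0\}.$$
The left side is a measurable function of the report. Its orthogonal complement in $\mathbb R^K$ is the column space of $B$.

By Lemma 6, whp $B$ is injective and the sparse vectors in its column space are exactly the multiples of single columns. Each column is the unique such multiple that is nonnegative with smallest positive entry one. This determines $B$ up to a permutation of its columns. Solving $B\mathbf Y=\mathbf S$ gives all the exceedances $ue^{Y_i}$.

*2. Proof of conclusion (2).* By Cramer's rule and Hadamard's inequality, $\ker B^\top$ is spanned by integer vectors with entries bounded by $G=n^N$. The truncated report gives a vector $\tilde{\mathbf S}$ with $\|\tilde{\mathbf S}-\mathbf S\|_\infty\le n10^{-d}$. Accept an integer vector $z$ with $\|z\|_\infty\le G$ if
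$$|z^\top\tilde{\mathbf S}|\le\tau:=KGn10^{-d}.$$
Every such $z$ in $\ker B^\top$ is accepted. Any other $z$ is accepted only if $|z^\top B\mathbf Y|\le2\tau$. This has probability at most $C\tau$, because $z^\top B$ is a nonzero integer vector and the density is bounded. Since $(2G+1)^K\tau\to0$, the accepted vectors span $\ker B^\top$ whp. The matrix $B$ is then recovered as above.

*3. Proof of conclusion (3).* Put $\lambda=\log(MA^2)\to\infty$. By (1), the whole-data mean logarithmic excess over $\lambda u$ agrees whp with an aggregation rule. Apply (A.1) at the threshold $\lambda u$, above which there are of order $M\lambda^{-1/\gamma}$ observations. The error of this rule is
$$O(A\lambda^{-\delta})+O_p\{(\lambda^{1/\gamma}/M)^{1/2}\}=o_p(A).\qquad∎$$
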